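\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.4in]{geometry}
\usepackage{hyperref}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\avg}[1]{\langle #1\rangle}
\newcommand{\bb}{\boldsymbol{b}}
\newcommand{\xb}{\boldsymbol{x}}
\newcommand{\yb}{\boldsymbol{y}}
\newcommand{\Xb}{\boldsymbol{X}}
\newcommand{\qb}{\boldsymbol{q}}
\newcommand{\pb}{\boldsymbol{p}}
\newcommand{\one}{\mathbf{1}}
\newtheorem*{theorem}{Theorem}
\numberwithin{equation}{section}

\title[Nonequilibrium sampling and occupation times]{A short derivation of
nonequilibrium importance sampling using occupation times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Nonequilibrium importance sampling replaces the value of an observable at a
random point by a ratio of two integrals along the trajectory through that
point. Rotskoff and Vanden-Eijnden showed that, when the integrals converge,
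this replacement preserves the mean and does not increase the variance. Here
we derive both facts from one observation: the total time that a trajectory
spends in a set does not depend on where along the trajectory we start. It
follows in one line that the ratio is the conditional expectation of the
observable given the trajectory. The proof needs no stationary Liouville
equation, no composition law for Jacobians, and no separate argument for the
variance. It covers any $C^1$ vector field, any density and any integrable
observable (square integrable for the variance), with or without target sets,
provided that the denominator of the ratio is almost surely finite. We also
recover the formula for the density of states under damped Hamiltonian
dynamics, for $C^2$ potentials bounded below and an energy cutoff enclosing
finite volume.
\end{abstract}

\maketitle

\section{Introduction}
\label{sec:intro}

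A flow can be used to compute the average
$\avg{\phi}=\int_\Omega\phi(\xb)\rho(\xb)\,d\xb$ even if it does not preserve
the probability density $\rho$. Let $\Xb(t,\xb)$ solve
\begin{equation}
  \label{eq:flow}
  \dot{\Xb}(t,\xb)=\bb(\Xb(t,\xb)),\qquad \Xb(0,\xb)=\xb\in\Omega\subset\RR^n,
\end{equation}
with $\bb$ of class $C^1$, and denote the Jacobian determinant of the flow by
\begin{equation}
  \label{eq:J}
  J(t,\xb)=\det\nabla_{\xb}\Xb(t,\xb)
  =\exp\Big(\int_0^t\nabla\cdot\bb(\Xb(s,\xb))\,ds\Big).
\end{equation}
Draw $\xb$ from $\rho$, and average $\phi(\Xb(t,\xb))$ over the past and
future of $\xb$ with weight proportional to $J(t,\xb)\rho(\Xb(t,\xb))$. The
main theorem of Rotskoff and Vanden-Eijnden~\cite{RV} says that, if these
weights have a finite time integral, the result has mean $\avg{\phi}$ and
variance at most that of $\phi$. The method has since been extended to discrete
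time~\cite{NEO}, combined with optimization of the flow~\cite{CV}, and applied
to molecular free energies~\cite{LRVH}. Weights of the same form appeared
earlier in Markov chain samplers based on group moves~\cite{LW,LS,HM}.

The derivations in \cite{RV,NEO} compute the mean of the estimator by tracking
how its normalization changes along the flow. We go in the opposite direction.
We start from the conditional expectation of $\phi$ given the trajectory, for
which the claims about mean and variance are automatic, and show that it is
given by the formula of~\cite{RV}. In this order the normalization never has
to be transported.

Reducing variance by conditioning is the Rao--Blackwell
principle~\cite{Blackwell}, and the use of groups in conditional Monte Carlo
goes back to Wendel~\cite{Wendel}. In ergodic theory, weighted orbit averages
are known to be conditional expectations: see Bufetov~\cite[Lemma~1]{Bufetov}
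for compact groups, and Avraham-Re'em and Peterzil~\cite[Section~5]{AP} for
relatively compact pieces of orbits. Our contribution is the short argument
\eqref{eq:key} below, which is the same for finite and infinite trajectories.
Appendix~\ref{app:compare} compares it with the earlier derivations.

\section{Nonequilibrium estimators as conditional expectations}
\label{sec:main}

Let $\Omega\subset\RR^n$ be a Borel set (some coordinates may be periodic),
let $\bb$ be $C^1$ on an open set containing $\Omega$, and let
$\rho:\Omega\to[0,\infty)$ be a probability density. All sets and functions
are Borel, and ``almost surely'' refers to $\rho(\xb)\,d\xb$. We follow the
solution through $\xb$ during an interval
$I(\xb)=(\tau^-(\xb),\tau^+(\xb))\ni0$, possibly infinite, on which it exists
and stays in $\Omega$. As in \cite{RV}, we require that
\begin{equation}
  \label{eq:shift}
  \tau^\pm(\Xb(t,\xb))=\tau^\pm(\xb)-t\qquad\text{for all }t\in I(\xb).
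\end{equation}
This holds for exit times and for hitting times of fixed target sets, and also
for $\tau^\pm=\pm\infty$. Starting points with $\tau^-=0$ or $\tau^+=0$ can be
discarded, as explained in Appendix~\ref{app:details}. Set
\begin{equation}
  \label{eq:S}
  S_f(\xb)=\int_{I(\xb)}f(\Xb(t,\xb))\,J(t,\xb)\,\rho(\Xb(t,\xb))\,dt .
\end{equation}
The estimator of \cite{RV} built from one trajectory is $S_\phi/S_1$.

Call a function $g$ \emph{invariant} if $g(\Xb(t,\xb))=g(\xb)$ for all
$\xb\in\Omega$ and $t\in I(\xb)$. These are the functions measurable with
respect to the $\sigma$-algebra of Borel sets that are unions of trajectories.
For integrable $\phi$, let $\bar\phi$ be its conditional expectation given this
$\sigma$-algebra. We use only the basic properties of conditional
expectation~\cite[Chapter~6]{Kallenberg}. The map $\phi\mapsto\bar\phi$ is
linear, preserves the mean, and is an orthogonal projection on $L^2(\rho)$. For
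$\phi\ge0$ we can take $\bar\phi$ finite, nonnegative and invariant, and
\begin{equation}
  \label{eq:cond}
  \avg{\phi\,g}=\avg{\bar\phi\,g}
  \qquad\text{for every invariant }g:\Omega\to[0,\infty].
\end{equation}
Integrals of nonnegative functions are allowed to be infinite, and
$0\cdot\infty=0$.

The invariant function we need is the \emph{occupation time} of a set
$B\subset\Omega$,
\[
  T_B(\xb)=\int_{I(\xb)}\one_B(\Xb(t,\xb))\,dt .
\]
It is invariant because, by \eqref{eq:shift}, moving $\xb$ along its trajectory
only translates the set of times spent in $B$. To relate it to \eqref{eq:S},
let $B_t=\{\Xb(t,\xb):\xb\in B,\ t\in I(\xb)\}$. A point $\yb$ lies in $B_t$
exactly when $-t\in I(\yb)$ and $\Xb(-t,\yb)\in B$, so it does so for a total
time $T_B(\yb)$. For $f\ge0$, Tonelli's theorem and the substitution
$\yb=\Xb(t,\xb)$ therefore give
\begin{equation}
  \label{eq:sweep}
  \int_B S_f\,d\xb=\int_\RR\int_{B_t}f(\yb)\rho(\yb)\,d\yb\,dt=\avg{f\,T_B}.
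\end{equation}

Now let $\phi\ge0$ be integrable. For every $B\subset\Omega$,
\begin{equation}
  \label{eq:key}
  \boxed{\;\int_B S_\phi\,d\xb=\avg{\phi\,T_B}=\avg{\bar\phi\,T_B}
  =\int_B S_{\bar\phi}\,d\xb=\int_B\bar\phi\,S_1\,d\xb.\;}
\end{equation}
The first and third equalities are \eqref{eq:sweep}, the second is
\eqref{eq:cond}, and the last holds because $\bar\phi$ is constant along the
trajectory in \eqref{eq:S}. Since $B$ is arbitrary,
\begin{equation}
  \label{eq:product}
  S_\phi=\bar\phi\,S_1\qquad\text{almost everywhere.}
\end{equation}

It remains to divide by $S_1$. If $\rho$ is positive or continuous, it is clear
that $S_1>0$ almost surely. For a general density, the set
$B=\{S_1=0\}=\{T_{\{\rho>0\}}=0\}$ is a union of trajectories, so $T_B>0$ on
$B$. But $\avg{T_B}=0$ by \eqref{eq:sweep}, so $B$ has probability zero.
Applying \eqref{eq:product} to the positive and negative parts of an observable,
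we obtain the result of~\cite{RV} in the following form.

\begin{theorem}
In the setting above, assume that $S_1<\infty$ almost surely and that
$\avg{|\phi|}<\infty$. Then, almost surely, $S_\phi$ converges absolutely,
$S_1>0$, and $S_\phi/S_1=\bar\phi$. In particular,
\begin{equation}
  \label{eq:unbiased}
  \avg{\phi}=\left\langle
  \frac{\int_{\tau^-}^{\tau^+}\phi(\Xb(t))J(t)\rho(\Xb(t))\,dt}
       {\int_{\tau^-}^{\tau^+}J(t)\rho(\Xb(t))\,dt}\right\rangle ,
\end{equation}
and if $\avg{\phi^2}<\infty$, then
\begin{equation}
  \label{eq:variance}
  \operatorname{Var}(S_\phi/S_1)
  =\operatorname{Var}(\phi)-\avg{(\phi-\bar\phi)^2}\le\operatorname{Var}(\phi).
\end{equation}
\end{theorem}

Here \eqref{eq:unbiased} is the identity $\avg{\bar\phi}=\avg{\phi}$, and
\eqref{eq:variance} is Pythagoras' theorem for the projection
$\phi\mapsto\bar\phi$. Consequently, for points $\xb_i$ that each have density
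$\rho$, the estimator
\[
  \avg{\phi}_N=\frac1N\sum_{i=1}^N\frac{S_\phi(\xb_i)}{S_1(\xb_i)}
\]
is unbiased, however the points depend on each other. By the law of large
numbers it converges almost surely to $\avg{\phi}$ if they are independent or,
more generally, stationary and ergodic. For independent points and
$\avg{\phi^2}<\infty$, its variance is that of $N^{-1}\sum_i\phi(\xb_i)$ minus
$N^{-1}\avg{(\phi-\bar\phi)^2}$. If $\Omega$ consists of a single trajectory,
as in the one-dimensional example of \cite{RV}, then $\bar\phi$ is constant and
the variance is zero.

The assumption $S_1<\infty$ is the convergence condition of \cite{RV}, and the
ratio is undefined without it. It is automatic when the mean duration
$\avg{\tau}=\avg{\tau^+-\tau^-}$ is finite, because \eqref{eq:sweep} gives
$\int_\Omega S_1\,d\xb=\avg{\tau}$. In that case \eqref{eq:sweep} also shows
that the nonequilibrium distribution $B\mapsto\avg{T_B}/\avg{\tau}$ of
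\cite{RV} has density $\rho_{\rm ne}=S_1/\avg{\tau}$.

\section{Density of states}
\label{sec:dos}

The second main result of \cite{RV} is a special case of \eqref{eq:unbiased}
with $\avg{\tau}=\infty$. Let $\xb=(\qb,\pb)\in\RR^{2d}$ and
$\mathcal H=\frac12|\pb|^2+U(\qb)$, where $U$ is $C^2$ and bounded below.
Write $V(E)$ for the volume of $\{\mathcal H<E\}$, whose derivative is the
density of states. Fix $E_{\max}$ with $0<V(E_{\max})<\infty$, let $\rho$ be
uniform on $\Omega=\{\mathcal H<E_{\max}\}$, and take
\[
  \bb(\qb,\pb)=(\pb,\,-\nabla U(\qb)-\gamma\pb),\qquad\gamma>0 .
\]
Let $I(\xb)$ be the maximal interval on which the solution stays in $\Omega$.

Here $J(t,\xb)=e^{-d\gamma t}$ and $\dot{\mathcal H}=-\gamma|\pb|^2\le0$. The
forward solution thus stays in $\Omega$, where $\dot\qb=\pb$ is bounded, so
$\tau^+=\infty$. For $t>0$ the set $\{\tau^-<-t\}=\Xb(t,\Omega)$ has
probability $e^{-d\gamma t}$. Hence $\tau^-$, and with it $S_1$, is almost
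surely finite, and the theorem applies.

For $E\le E_{\max}$, let
$\tau^E(\xb)=\inf\{t\in I(\xb):\mathcal H(\Xb(t,\xb))<E\}$, with
$\inf\emptyset=\infty$. The energy is below $E$ exactly when $t>\tau^E$. Taking
$\phi=\one_{\{\mathcal H<E\}}$ in \eqref{eq:unbiased} gives
\begin{equation}
  \label{eq:dos}
  \frac{V(E)}{V(E_{\max})}
  =\left\langle\frac{\int_{\tau^E}^\infty e^{-d\gamma t}\,dt}
                    {\int_{\tau^-}^\infty e^{-d\gamma t}\,dt}\right\rangle
  =\big\langle e^{-d\gamma(\tau^E-\tau^-)}\big\rangle .
\end{equation}
The theorem also identifies the quantity being averaged. The factor
$e^{-d\gamma(\tau^E-\tau^-)}$ is the conditional probability that the sampled
point has energy below $E$, given the trajectory on which it lies.

\section{Conclusions}
\label{sec:conclusions}

Occupation times are constant along trajectories, so they cannot distinguish an
observable from its conditional expectation given the trajectory. By
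\eqref{eq:sweep}, neither can the weighted trajectory integrals. When the total
weight is finite, the nonequilibrium estimator is therefore equal to that
conditional expectation. This accounts for its unbiasedness and shows exactly
what it gains: it removes the variance of the observable within trajectories
and leaves the variance between them.

\appendix

\section{Measure-theoretic details}
\label{app:details}

The flow of a $C^1$ field is defined on an open set of pairs $(t,\xb)$, where
$\Xb$ and $J$ are continuous, and each $\Xb(t,\cdot)$ is a $C^1$ diffeomorphism
between open sets. Since $\tau^\pm$ are Borel, all our integrands are jointly
Borel, and the substitution in \eqref{eq:sweep} is the usual change of
variables formula. Exit times from open sets are semicontinuous, hence Borel.

The step from \eqref{eq:key} to \eqref{eq:product} needs no integrability.
Suppose that $u,v:\Omega\to[0,\infty]$ have the same integral over every Borel
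set. On $B=\{u<v,\ u\le k,\ |\xb|\le k\}$ this integral is finite, so
$\int_B(v-u)\,d\xb=0$ and $B$ is null. Letting $k\to\infty$ and exchanging $u$
and $v$ gives $u=v$ almost everywhere.

Finally, suppose that \eqref{eq:shift} holds but only $\tau^-\le0\le\tau^+$ is
assumed, as in~\cite{RV}. Where both times vanish the estimator is $0/0$, so
such points must have probability zero for \eqref{eq:unbiased} to make sense.
The points where exactly one time vanishes always form a null set. Indeed, let
$A=\{\tau^-=0,\ \tau^+>1/k\}$. The sets $\Xb(t,A)$ with $0<t<1/k$ are disjoint,
since $\tau^-=-t$ on $\Xb(t,A)$. There are uncountably many of them, so one has
zero volume, and then so does $A$. The case $\tau^+=0$ is symmetric. We may
therefore replace $\Omega$ by $\{\tau^-<0<\tau^+\}$, which by \eqref{eq:shift}
contains the trajectory of each of its points.

\section{Comparison with earlier derivations}
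\label{app:compare}

In \cite{RV}, the density $\rho_{\rm ne}$ is found by a change of variables
(Section~2) or from a stationary Liouville equation (Appendix~A), and the
importance weights $\rho/\rho_{\rm ne}$ are then rewritten along a trajectory
(Appendix~B). The derivation in \cite{NEO} follows the same plan, with a
mixture of transported densities as the proposal. The shortest earlier proof we
know is the direct computation in \cite[Appendix~C]{RV}, which is of the same
kind as those used for group moves~\cite{LS,HM}. For whole trajectories, and
with the variance bound included, it has four steps.
\begin{enumerate}
\item Write $\avg{S_\phi/S_1}$ as an integral over space and time, and
substitute $\yb=\Xb(t,\xb)$ in both the numerator and the denominator.
\item Establish the composition law $J(s,\Xb(t,\xb))=J(s+t,\xb)/J(t,\xb)$, and
use it with a shift of time to express the denominator in terms of $\yb$.
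\item Exchange the integrals again and reverse time, so that the remaining time
integral cancels the denominator.
\item For the variance, apply Jensen's inequality along each trajectory and use
the identity once more, for $\phi^2$.
\end{enumerate}
Our proof keeps the substitution of step~(1), in the form \eqref{eq:sweep},
where no denominator is present. That formula is standard; versions of it appear
in \cite[Section~2]{RV} and \cite[Section~5]{AP}. Steps (2)--(4) are replaced by
the invariance of $T_B$ and the line \eqref{eq:key}. The one additional tool is
conditional expectation on a probability space, which involves no dynamics. In
return the estimator itself is identified, and not only its mean.

Bufetov's proof of the corresponding identification~\cite[Lemma~1]{Bufetov}
uses the composition law to show that the ratio is invariant, and then
integrates over a group of finite Haar measure. Neither step is needed in
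\eqref{eq:key}, where the invariance of the ratio (almost surely) is a
conclusion. The pattern of proving a product identity against test sets and
dividing last is borrowed from the usual proof of the abstract Bayes formula.
The idea that two measures agreeing on invariant sets differ only by motion
along orbits is familiar from shift-coupling~\cite{Thorisson}, although we use
no result from that theory.

Our simplification concerns the estimator \eqref{eq:unbiased} and its
consequence \eqref{eq:dos}. The variant with a fixed finite time window
in \cite[Appendix~C]{RV} and \cite{CV} is a different estimator, in general not
constant along trajectories, and we do not treat it here.

\end{document}
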